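# Alternation and Uniqueness Theorems for $L_1$-Optimal Multiband FIR Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the weighted $L_1$ design of type-I linear-phase FIR filters of order $2M$ on $K$ disjoint bands. The low-pass alternation and uniqueness theorems of Grossmann and Eldar are extended to all piecewise constant responses. Uniqueness is then related to the specifications alone. When one band weight or one band edge varies, it holds for all continuous responses except at $2^{2K-3}(M+1)$ values at most. The number of exceptional weights in a compact positive range has a bound independent of the order. For low-pass filters, uniqueness fails at exactly $M+1$ ratios of passband to stopband weight, and these are separated by Zolotarev numbers with best possible constants. Consequences for the local convergence of Newton's method are derived.**

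***Index Terms*—Alternation, $L_1$ norm, multiband filters, uniqueness, Zolotarev numbers.**

## I. Introduction

Linear-phase finite impulse response (FIR) filters are commonly designed by approximating an ideal response on a few frequency bands, each carrying its own weight. Under the least-squares and minimax criteria the optimal filter is unique. The $L_1$ criterion gives flatter bands, but it may admit many optimal filters.

The theory of low-pass $L_1$ filters was developed by Grossmann and Eldar [1]. Setting aside the constant responses 0 and 1, they proved that an optimal error of order $2M$ changes sign $M$ or $M+1$ times, and that the filter is unique exactly in the second case. In that case their algorithm, which builds on [2], converges at second order. They left multiband versions of these results open, and observed experimentally that uniqueness is the usual situation. Their test can be applied only once an optimal filter is known.

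In approximation theory, uniqueness on one interval is Jackson's theorem, and an abstract criterion for a fixed weight is due to Cheney and Wulbert; see [3], [4]. Uniqueness for *all* weights, and the largest dimension of the solution set over all weights, are treated in [5] and surveyed in [6]. Uniqueness for a generic *function* is shown in [7]. A single jump on one interval is studied in [8]. A test like that of [1] is given in [9] for monic polynomials of least $L_1$ norm on several intervals. To our knowledge, the weights at which uniqueness fails have not been counted.

The goal of this paper is to settle the multiband uniqueness problem and to count those weights. Section II formulates the problem. Section III gives sharp bounds on the number of sign changes and a necessary and sufficient condition for uniqueness. It then bounds the number of exceptional weights, counts the most degenerate ones exactly, and describes the low-pass solution for every weight ratio. Section IV treats Newton's method, and Section V gives examples.

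## II. Problem Formulation and Motivation

### A. Notations and Definitions

Throughout, $M\ge1$ and $K\ge2$. The substitution $x=-\cos\omega$ identifies the amplitude responses of type-I filters of order $2M$ with the space $\mathcal P_M$ of real polynomials of degree at most $M$. We set $\mathcal P_L=\{0\}$ for $L<0$. Multiplicities of zeros refer to the variable $x$.

The bands become disjoint intervals $I_k=[a_k,b_k]\subset[-1,1]$, $a_k<b_k$, numbered from left to right, with union $\Omega$. Let $W$ be positive and continuous on $[0,\pi]$, and let $\mu$ be the image of $W(\omega)d\omega$. Band $k$ carries an additional weight $w_k>0$. We write $w$ both for $(w_1,\dots,w_K)$ and for the corresponding step function on $\Omega$.

*Definition 1 (Signature):* A signature is a function $h=\pm1$ on $\Omega$ with finitely many sign changes. Its *nodes* are its sign changes in the interiors of the bands. There are $r_k(h)$ nodes in $I_k$ and $r(h)$ in all. Values at isolated points are ignored, and values at band edges are one-sided limits. The signature is *balanced* for $w$ if

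$$\int_\Omega whp\,d\mu=0\qquad\text{for all }p\in\mathcal P_M.\tag{1}$$

*Definition 2 (Lobes):* A function has at most $n$ lobes on $X\subset\Omega$ if there are $n$ nonoverlapping intervals such that it keeps a weak sign on the part of $X$ in each, and vanishes almost everywhere on the rest of $X$.

### B. The Multiband Design Problem

Given a continuous response $D$ on $\Omega$, we minimize

$$f(A)=\int_\Omega w\,|A-D|\,d\mu,\qquad A\in\mathcal P_M.\tag{2}$$

The error is $E=A-D$. The set $\mathcal O$ of minimizers is nonempty and convex.

We call $D$ *piecewise constant* if it equals a level $d_k$ on each $I_k$. A filter is then *regular* if it is not identically equal to one of the levels, so that its error has finitely many zeros. If $\mathcal O$ has more than one element, it contains a regular filter.

### C. Motivation

Condition (1) imposes $M+1$ equations on the nodes and does not involve $D$. We shall see that nonuniqueness requires a solution with at most $M$ nodes. It is therefore tied to the bands and weights, and can be studied before any filter is computed.

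## III. The Mathematical Framework of Multiband $L_1$ Filters

### A. Characterization of the Optimal Filter

We first record a standard optimality condition [4].

*Proposition 1:* If $A$ is optimal and $E$ has finitely many zeros, then $\operatorname{sign}E$ is balanced. If $h$ is balanced and $h(A_0-D)\ge0$ for some $A_0\in\mathcal P_M$, then

$$\mathcal O=\{A\in\mathcal P_M:\ h(A-D)\ge0\text{ on }\Omega\}.\tag{3}$$

*Proof:* For the first claim, differentiate $f(A+\tau p)$ at $\tau=0$ by dominated convergence. For the second, $f(A)\ge\int wh(A-D)\,d\mu=-\int whD\,d\mu$, with equality exactly when $h(A-D)\ge0$. ∎

Our main tool is the classical device of counting sign changes of a difference [10].

*Lemma 1:*

(a) A bounded function $F$ on $\Omega$ that is $\mu$-orthogonal to $\mathcal P_L$, and is not zero almost everywhere, has at least $L+2$ lobes.

(b) If signatures $h,h'$ agree at both edges of $I_k$, then $h-h'$ has at most $(r_k(h)+r_k(h'))/2$ lobes on $I_k$.

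*Proof:* (a) Otherwise, placing a simple zero between consecutive lobes of opposite signs gives a nonzero $p\in\mathcal P_L$ with $pF\ge0$. Then $\int pF\,d\mu>0$.

(b) The difference takes the values $0,\pm2$ and vanishes at both edges. Each maximal interval on which it is a nonzero constant contributes 4 to its total variation. That variation is at most $2(r_k(h)+r_k(h'))$. ∎

We shall also use the fact that $g-g'$ has weakly the sign of $g$ wherever $|g|\ge|g'|$.

*Lemma 2:* Let $D$ be piecewise constant and $A$ nonconstant. In any $K'$ bands, $E$ has at most $M+K'-1$ zeros, counted with multiplicity.

*Proof:* By Rolle's theorem, $\nu$ such zeros produce at least $\nu-K'$ zeros of the nonzero polynomial $A'\in\mathcal P_{M-1}$. ∎

*Theorem 1 (Characterization):* Let $D$ be piecewise constant. The number $r$ of nodes of the error of a regular optimal filter satisfies

$$M-K+2\le r\le M+K-1.\tag{4}$$

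The lower bound holds for every balanced signature.

*Proof:* If $h$ is balanced, then $wh$ has at most $r(h)+K$ lobes, so $r(h)+K\ge M+2$. The upper bound is Lemma 2, and is trivial for constant $A$. ∎

The upper bound is attained for all $M$ and $K$ (Example 3). The lower bound is attained whenever it is nonnegative (Theorem 4).

### B. The Problem of Uniqueness

With three or more bands, the number of sign changes does not decide uniqueness. Let $D$ be piecewise constant, let $A$ be regular and optimal, and put $h=\operatorname{sign}E$. Let $Q$ be the monic polynomial whose zeros are the $r$ nodes. The function $\varepsilon=h\operatorname{sign}Q$ is constant on each band.

*Definition 3 (Contact Points):* A contact point is a zero of $E$ that is multiple or lies at a band edge. We denote by $s$ the number of sign changes of $\varepsilon$ along the increasing sequence of contact points, with $s=0$ if there are none.

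*Theorem 2 (Uniqueness):* For piecewise constant $D$, a regular optimal filter is unique if and only if

$$r+s\ge M+1.\tag{5}$$

Otherwise $\mathcal O$ has dimension exactly $M+1-r$.

*Proof:* The function $G=\varepsilon E/Q$ is a nonnegative polynomial on each band, and its zeros are the contact points. By (3), every optimal error vanishes at the nodes. Since $h(E+Qq)=|Q|(G+\varepsilon q)$,

$$\mathcal O=\{A+Qq:\ q\in\mathcal P_{M-r},\ G+\varepsilon q\ge0\text{ on }\Omega\}.\tag{6}$$

This settles the case $r\ge M+1$, so assume $r\le M$.

If (5) holds, there are $M-r+2$ contact points at which $\varepsilon$ alternates. Any $q$ in (6) satisfies $\varepsilon q\ge0$ there. Its divided difference at these points is zero and is a sum of terms of one sign. Hence $q$ vanishes at all of them, and $q=0$.

If (5) fails, choose $q_0$ of degree $s\le M-r$ with $\varepsilon q_0>0$ at every contact point. By compactness, $G+\tau\varepsilon q_0>0$ on $\Omega$ for small $\tau>0$. Thus (6) admits a neighborhood of $\tau q_0$ in $\mathcal P_{M-r}$. ∎

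For $K=2$ we have $r\ge M$, so Lemma 2 leaves room for at most one contact point and $s=0$. Theorems 1 and 2 then reduce to Theorems 2 and 4 of [1].

### C. Critical Weights

We call $w$ *critical* if it has a balanced signature with at most $M$ nodes. The next proposition is a form of the criteria in [3]–[5].

*Proposition 2:* If $w$ is not critical, the optimal filter is unique for every continuous $D$. If $w$ is critical, the largest dimension of $\mathcal O$ over continuous $D$ is $M+1-\min r(h)$, the minimum being over balanced signatures. This number lies between 1 and $K-1$.

*Proof:* Let $A_1\ne A_2$ be optimal. Their mean is optimal too, so $|E_1+E_2|=|E_1|+|E_2|$ on $\Omega$. Every zero of $E_1+E_2$ is therefore a zero of $A_1-A_2$. Hence $h=\operatorname{sign}(E_1+E_2)$ is balanced and has at most $M$ nodes. All optimal filters agree at these nodes, so $\dim\mathcal O\le M+1-r(h)$.

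Conversely, let $h$ be balanced with $r(h)\le M$ and node polynomial $Q$, and take $D=-h|Q|$. By (3), $Qq$ is optimal for all small $q\in\mathcal P_{M-r(h)}$. The last claim follows from Theorem 1. ∎

To separate critical weights we use Zolotarev's rational functions, in the way that Beckermann and Townsend use them for singular values [11]. Fix $k$ and, with indices modulo $K$, define

$$\gamma_k=\left|\frac{(b_k-b_{k-1})(a_{k+1}-a_k)}{(a_k-b_{k-1})(a_{k+1}-b_k)}\right|=\frac{(1+\ell)^2}{4\ell},\qquad \ell>1.\tag{7}$$

A real Möbius map sends $b_{k-1},a_k,b_k,a_{k+1}$ to $-1,1,\ell,-\ell$. It maps $I_k$ onto $[1,\ell]$ and the other bands into $[-\ell,-1]$.

The Zolotarev number $Z_m$ is the minimum of $\max_{[-\ell,-1]}|R|/\min_{[1,\ell]}|R|$ over rational functions $R$ of degree at most $m$. We use the following facts from [11, Sec. 3] and [12, Secs. 50–51]:

- There is a real extremal function.
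- On each of the two intervals it attains the extreme modulus in this quotient at $m+1$ points, with alternating signs.
- $Z_m\le4\exp(-\pi^2m/\log(4\ell))$.

Since $4\ell\le16\gamma_k$,

$$Z_m\le4\exp\bigl(-\pi^2m/\log(16\gamma_k)\bigr).\tag{8}$$

Returning to $x$ and rescaling gives coprime $u,v\in\mathcal P_m$ with

$$|u|\ge|v|/Z_m\ \text{ on }I_k,\qquad |u|\le|v|\ \text{ on }\Omega\setminus I_k.\tag{9}$$

In particular, $u$ has no zero in $I_k$, and $v$ has none in the other bands. For $m=0$ we take $u=v=1$ and $Z_0=1$.

*Lemma 3 (Comparison):* Suppose that $w_j'=w_j$ for $j\ne k$ and $w_k'<w_k/Z_m$. If $h$ is balanced for $w$ and $h'$ for $w'$, then

$$r_k(h')-r_k(h)\le r(h')-M+m+K-3.\tag{10}$$

*Proof:* For $\sigma=\pm1$, the function $F=\sigma uwh-vw'h'$ is orthogonal to $\mathcal P_{M-m}$. By (9), it has strictly the sign of $\sigma uh$ on $I_k$, and weakly the sign of $-vh'$ elsewhere. Choose $\sigma$ so that these two signs agree across one gap adjacent to $I_k$. Two lobes then merge, and $F$ has at most

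$$r_k(h)+1+\sum_{j\ne k}\bigl(r_j(h')+1\bigr)-1=r_k(h)+r(h')-r_k(h')+K-1$$

lobes. By Lemma 1 this number is at least $M-m+2$. ∎

*Theorem 3 (Number of Exceptions):* Fix $k$ and vary one parameter, keeping all the others fixed.

(a) At most $2^{2K-3}(M+1)$ values of $w_k$ are critical. The same bound holds for the positions of one edge of $I_k$ that make $w$ critical, the bands remaining disjoint.

(b) At most $2^{2K-3}(K-1+\Lambda)$ critical values of $w_k$ lie in $[\alpha,\beta]\subset(0,\infty)$, where

$$\Lambda=\pi^{-2}\log(16\gamma_k)\log(4\beta/\alpha).\tag{11}$$

This bound is independent of $M$ and $W$.

At all other values, the optimal filter is unique for every continuous $D$.

*Proof:* For each critical value choose a balanced $h$ with $r(h)\le M$. Label it by $n=r_k(h)$ and by the signs of $h$ at the $2K-2$ edges of the other bands. Replacing $h$ by $-h$ fixes one of these signs, so there are $2^{2K-3}$ labels for each $n\in\{0,\dots,M\}$.

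Suppose that two values share a label. Let the primed one have the larger weight, or the larger band, and in the latter case extend $wh$ by zero. Then $F=w'h'-wh$ is nonzero and orthogonal to $\mathcal P_M$. On band $k$ it has weakly the sign of $h'$, hence at most $n+1$ lobes. By Lemma 1(b), the other bands contribute at most

$$\tfrac12\bigl(r(h)-n+r(h')-n\bigr)\le M-n$$

lobes. The total is at most $M+1$, contradicting Lemma 1(a). The labels are thus distinct, which proves (a).

For (b), put $m=\lfloor\Lambda\rfloor+1$, so that $Z_m<\alpha/\beta$ by (8). Lemma 3 applies, in either order, to any two critical values in $[\alpha,\beta]$. Their indices $n$ differ by at most $m+K-3$. Hence at most $m+K-2\le K-1+\Lambda$ indices occur. The final claim is Proposition 2. ∎

The most degenerate weights can be counted exactly. The count has the same form as that of Heine–Stieltjes polynomials [13, Sec. 6.8].

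*Theorem 4 (Maximal Nonuniqueness):* Let $M\ge K-2$, and identify proportional weight vectors.

(a) For all nonnegative integers $n_1,\dots,n_K$ with sum $M-K+2$, exactly one $w$ has a balanced signature with $n_k$ nodes in $I_k$ for each $k$. This signature is unique up to sign and changes sign across every gap. Different tuples give different $w$.

(b) Exactly $\binom{M+1}{K-1}$ weight vectors admit a continuous $D$ with $\dim\mathcal O=K-1$.

(c) Let $D$ be piecewise constant with distinct adjacent levels. For $1<k<K$, let $n_k$ be even if $d_k$ is a local extremum of the sequence of levels, and odd otherwise. For the weight in (a), $\dim\mathcal O=K-1$ and a regular optimal error has $M-K+2$ nodes.

*Proof:* See Appendix I. ∎

A tuple as in (c) always exists if $M\ge2K-4$. For alternating passbands and stopbands, $M\ge K-2$ suffices.

### D. The Low-Pass Case

*Theorem 5 (Low-Pass Filters):* Let $K=2$, $d_1=1$, $d_2=0$ and $w=(\rho,1)$. There are numbers $0<\rho_0<\dots<\rho_M$, depending only on the bands, $W$ and $M$, with the following properties.

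(a) If $\rho=\rho_n$, then $\mathcal O$ is a segment of positive length.

(b) If $\rho<\rho_0$, the unique optimal filter is $A\equiv0$. If $\rho>\rho_M$, it is $A\equiv1$.

(c) If $\rho_{n-1}<\rho<\rho_n$, the optimal filter is unique. Its error changes sign $n$ times in the passband and $M+1-n$ times in the stopband.

(d) For $m\ge1$ and $0\le n\le M-m$,

$$\rho_{n+m}\ge\rho_n/Z_m.\tag{12}$$

In particular, at most $1+\Lambda$ of the $\rho_n$ lie in $[\alpha,\beta]$.

(e) For any two bands and $M=m$, the infimum of $\rho_m/\rho_0$ over $W$ equals $1/Z_m$.

*Proof:* See Appendix II. ∎

## IV. Convergence of Newton's Method

Newton's method can be applied to the filter coefficients, as in [1], [2], or to the equations (1) for the nodes. The latter idea is classical; see, for example, [14]. For low-pass filters it does not need the uniqueness assumption of [1, Theorem 6].

*Theorem 6 (Local Convergence):* Let $W$ be Lipschitz continuous.

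(a) Let $w$ be noncritical. For almost every level vector $(d_1,\dots,d_K)$, either the optimal filter equals one of the levels, or Newton's method for (2) converges to it locally at second order.

(b) In the setting of Theorem 5, let $\rho_{n-1}\le\rho\le\rho_n$. Consider (1) as a system for $n$ passband and $M+1-n$ stopband frequencies, with the outer band edges allowed. It has a solution at which interpolation of $D$ gives an optimal filter. Newton's method converges to this solution locally at second order, and each of its linear systems can be solved in $O(M^2)$ operations.

*Proof:* See Appendix III. ∎

## V. Design Examples

*Example 1—Low-Pass Filter:* The first example of [1] has passband $[0,0.474\pi]$ and stopband $[0.493\pi,\pi]$, so $\gamma_1\approx8.87$. The test function $(y+\sqrt\ell)/(y-\sqrt\ell)$ gives

$$1/Z_1\ge(\sqrt{\gamma_1}+1)/(\sqrt{\gamma_1}-1)>2.$$

Each critical ratio is therefore more than twice the preceding one. On $[0.01,100]$ we have $\Lambda\approx5.32$. Uniqueness fails for at most six ratios in this range, whatever the order and the function $W$.

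*Example 2—Uniqueness Without Sign Changes:* Let $K=M+2$, and take the weight of Theorem 4(a) with all $n_k=0$. Set $d_k=a_k$ for odd $k$ and $d_k=b_k$ for even $k$. The error of $A(x)=x$ has no nodes and alternates in sign from band to band, so $A$ is optimal. Each band has one contact point, and $s=M+1$. The filter is thus unique although $r=0$. The criterion of [1] therefore does not carry over unchanged.

*Example 3—The Largest Number of Sign Changes:* Let $A=\cos M\omega$ and $w=1$. Place $K-1$ bands inside $(0,\pi/M)$, and let the last band start in that interval and end at $\pi$. Let $d_k$ be the value of $A$ at an interior point of band $k$ lying in $(0,\pi/M)$. Then $h=\operatorname{sign}E$ has $M+K-1$ nodes.

As $W$ varies, the vectors $(\int_\Omega hx^j\,d\mu)_{j=0}^M$ form a convex set. If it missed the origin, separation would give a nonzero $p\in\mathcal P_M$ with $\int_\Omega hp\,d\mu\ge0$ for every $W$. Then $hp\ge0$, and $p$ would vanish at more than $M$ nodes. Hence $A$ is optimal for some $W$.

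## VI. Discussion

For piecewise constant responses, uniqueness is decided by sign changes together with contact points. It can fail at only finitely many values of any one weight or band edge, which explains the experience reported in [1]. For low-pass filters it fails exactly at the ratios where the optimal filter passes from one of the regimes in Theorem 5 to the next.

We do not claim that the factor $2^{2K-3}$ is optimal. The convergence results are local. Theorem 6(a) concerns almost all levels, so for a prescribed multiband response one must still check that there are no contact points.

## Appendix I: Proof of Theorem 4

We begin with an interpolation lemma.

*Lemma 4:* Let $J_1<J_2$ be disjoint closed intervals, and let $H=1$ on $J_1$ and $H=0$ on $J_2$. Let $g$ be a signature on $J_1\cup J_2$ with $M$ nodes, equal to $-1$ at the right end of $J_1$ and to $+1$ at the left end of $J_2$. Let $B_1,B_2\in\mathcal P_M$ interpolate $H$ at the nodes and, respectively, at the left end of $J_1$ and the right end of $J_2$.

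Then $g(B_i-H)\ge0$. The zeros of $B_1-H$ in $J_2$, and those of $B_2-H$ in $J_1$, are simple and are exactly the nodes there. Consequently, $(B_1+B_2)/2-H$ has signature $g$ and no contact points.

*Proof:* By symmetry it suffices to treat $B_1$. If $J_2$ has no nodes, then $B_1\equiv1$ and the claim is clear.

Otherwise both intervals contain interpolation points. Rolle's theorem gives $M-1$ zeros of $B_1'$, one between each two consecutive points of the same interval. Since $B_1$ is nonconstant, these are all the zeros of $B_1'$. Hence $B_1$ decreases strictly from 1 to 0 between the last point in $J_1$ and the first in $J_2$. Also, the interpolation points are simple zeros of $B_1-H$, and there are no others by Lemma 2. Thus $B_1-H$ has the sign of $g$.

Finally, let $Q$ be the node polynomial. The two functions $g(B_i-H)/|Q|$ extend continuously to the nodes and are nonnegative. One is positive on $J_2$ and the other on $J_1$, so their mean is positive. ∎

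*Part (a).* For existence we adapt Pinkus's proof of the Hobby–Rice theorem [15]. Consider the sphere $\sum_k\sum_{i=0}^{n_k}|y_{k,i}|=1$ in $\mathbb R^{M+2}$, and put $t_k=\sum_i|y_{k,i}|$.

If $t_k>0$, divide $I_k$ into consecutive intervals of measures $\mu(I_k)|y_{k,i}|/t_k$, and set $F_y=t_k\operatorname{sign}y_{k,i}$ on the $i$th interval. If $t_k=0$, set $F_y=0$ on $I_k$. The map $y\mapsto F_y$ is odd, never zero, and continuous into $L_1(\mu)$.

By the Borsuk–Ulam theorem, some $F_y$ is orthogonal to $\mathcal P_M$. It has at least $M+2$ lobes, so all the $y_{k,i}$ are nonzero and alternate in sign. We take $w_k=t_k$ and $h=\operatorname{sign}F_y$. The same lobe count shows that any balanced signature with $M-K+2$ nodes changes sign across every gap.

Suppose that $(w,h)$ and $(w',h')$ have the same tuple. Normalize them so that $w_1=w_1'$ and $h(a_1)=h'(a_1)$. Then $h(b_1)=h'(b_1)$ as well, so $wh-w'h'$ has at most $n_1$ lobes on $I_1$. On each other band it has weakly the sign of $h$ or of $-h'$, hence at most $n_k+1$ lobes. The total is at most $M+1$, so $wh=w'h'$.

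Suppose next that different tuples have the same $w$. The nonzero function $w(h-h')$ has at most $\min(n_k,n_k')+1$ lobes on $I_k$. The total is again at most $M+1$, which is impossible.

*Part (b).* By Proposition 2, the weights in question are those of part (a). There are $\binom{M+1}{K-1}$ tuples.

*Part (c).* For $1\le j<K$, let $H_j$ equal 1 on $I_1,\dots,I_j$ and 0 on the other bands. Apply Lemma 4 to $J_1=[a_1,b_j]$ and $J_2=[a_{j+1},b_K]$. As its $M$ nodes, take those of $h$ and one point in each of the other $K-2$ gaps.

Let $C_j$ be the mean of the two interpolants. On $\Omega$, the error $C_j-H_j$ has signature $-h(b_j)h$ and no contact points. For $A=d_K+\sum_j(d_j-d_{j+1})C_j$,

$$A-D=\sum_{j=1}^{K-1}(d_j-d_{j+1})(C_j-H_j).$$

Since $h(b_k)=(-1)^{n_k+1}h(b_{k-1})$, the parity assumption makes the sign of $(d_j-d_{j+1})h(b_j)$ independent of $j$. Thus $A-D$ has signature $\pm h$ and no contact points. Proposition 1 and Theorem 2 complete the proof. ∎

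## Appendix II: Proof of Theorem 5

For $K=2$, every balanced signature has at least $M$ nodes. Theorem 4 therefore gives exactly $M+1$ critical ratios $\rho_n$, where the signature $h_n$ has $n$ passband nodes and $M-n$ stopband nodes. At all other ratios the filter is unique. With $k=1$, Lemma 3 reads

$$\rho'<\rho/Z_m\quad\Longrightarrow\quad r_1(h')-r_1(h)\le r(h')-M+m-1.\tag{13}$$

For $m=0$ this shows that $\rho_{n'}<\rho_n$ implies $n'<n$. Hence the $\rho_n$ increase with $n$.

*Part (a).* Normalize $h_n$ as in Lemma 4. The polynomials $B_1,B_2$ of that lemma are distinct, and they are optimal by (3). Every optimal filter agrees with them at $M$ nodes, so it equals $(1-\tau)B_1+\tau B_2$ for some $\tau$. Condition (3) at $a_1$ gives $\tau\ge0$, and at $b_2$ it gives $\tau\le1$. Thus $\mathcal O=[B_1,B_2]$.

*Part (b).* Write $f_\rho$ for (2). At $\rho_0$ we have $B_2\equiv0$. For $\rho<\rho_0$ and any $A$,

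$$f_\rho(A)\ge(\rho/\rho_0)f_{\rho_0}(A)\ge(\rho/\rho_0)f_{\rho_0}(0)=f_\rho(0).$$

The filter $B_1$ ties with 0 at $\rho_0$ and has positive stopband error. Its passband error is thus smaller, and it is strictly better than 0 for $\rho>\rho_0$. Hence 0 is optimal exactly for $\rho\le\rho_0$. Exchanging the bands shows that 1 is optimal exactly for $\rho\ge\rho_M$.

*Part (c).* The optimal filter is regular by the preceding paragraph. Since $\rho$ is not critical, Theorem 1 shows that its signature $g$ has $M+1$ nodes. Apply (13) with $m=0$. The choice $(h,h')=(h_n,g)$ gives $r_1(g)\le n$, and $(h,h')=(g,h_{n-1})$ gives $r_1(g)\ge n$.

*Part (d).* If (12) failed, (13) with $(h,h')=(h_n,h_{n+m})$ would give $m\le m-1$. The count follows by taking $m=\lfloor\Lambda\rfloor+1$, for which $Z_m<\alpha/\beta$.

*Part (e).* We have found the ranges of $\rho$ in which 0 and 1 are optimal. Computing the one-sided derivatives of $f_\rho$ at these two filters therefore gives

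$$\frac1{\rho_0}=\max_{p}\frac{|\int_{I_1}p\,d\mu|}{\int_{I_2}|p|\,d\mu},\qquad \rho_M=\max_{p}\frac{|\int_{I_2}p\,d\mu|}{\int_{I_1}|p|\,d\mu},\tag{14}$$

where $p$ ranges over $\mathcal P_M\setminus\{0\}$.

Let $M=m$, and let $\xi_1<\dots<\xi_{2m+2}$ be the alternation points of $u/v$ in (9), of which each band contains $m+1$. The numbers $c_i=\prod_{j\ne i}(\xi_i-\xi_j)^{-1}$ alternate in sign, and $\sum_ic_iP(\xi_i)=0$ for $P\in\mathcal P_{2m}$.

Put $\mu_0=\sum_i|c_iv(\xi_i)|\delta_{\xi_i}$. The numbers $c_iv(\xi_i)$ have one sign on $I_1$, and the numbers $c_iu(\xi_i)$ have one sign on $I_2$. Taking $P=vp$ and then $P=up$ gives, for $p\in\mathcal P_m$,

$$\Bigl|\int_{I_1}p\,d\mu_0\Bigr|\le\int_{I_2}|p|\,d\mu_0,\qquad \Bigl|\int_{I_2}p\,d\mu_0\Bigr|\le\frac1{Z_m}\int_{I_1}|p|\,d\mu_0.$$

Choose functions $W$ for which $\mu\to\mu_0$ weakly on $\Omega$. The integrals in (14) converge uniformly on the unit sphere of $\mathcal P_m$. The limiting denominators are positive there, because each band has $m+1$ atoms. Hence $\limsup\rho_m/\rho_0\le1/Z_m$, and (12) gives the reverse inequality. ∎

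## Appendix III: Proof of Theorem 6

*Part (a).* A regular optimal error has $r\ge M+1$ nodes. Suppose that it has no contact points. Its zeros $\omega_i$ then depend smoothly on the cosine coefficients, and small perturbations create no new zeros. Differentiating the gradient, as in [1, Theorem 3], gives the Hessian

$$\mathbf H_{jl}=\sum_{i=1}^r\frac{2(wW)(\omega_i)}{|(dE/d\omega)(\omega_i)|}\cos(j\omega_i)\cos(l\omega_i).$$

It is locally Lipschitz, and it is positive definite because $r\ge M+1$. Newton's method therefore converges locally at second order.

It remains to show that contact points occur only for a null set of levels. The errors $A-D$, with the levels free, form a space $\mathcal E$ of dimension $M+K$. Each element determines its level vector linearly, modulo constant vectors.

Consider a regular optimal error with a contact point. Fix its type, by which we mean its signs together with the order, bands and multiplicities of its zeros, and which of them lie at edges. There are finitely many types. Let there be $r$ nodes, $c$ other interior zeros, and total multiplicity $\nu$. The contact point gives $\nu\ge r+c+1$.

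The Jacobian of (1) with respect to the nodes is a scaled Vandermonde matrix of rank $M+1$. The admissible positions of the zeros thus form a $C^1$ manifold of dimension $r-M-1+c$.

At each such position the $\nu$ vanishing conditions on $\mathcal E$ are independent. Indeed, let $K'$ bands contain zeros, so that $\nu<M+K'$ by Lemma 2. Prescribe further zeros in those bands until there are $M+K'$. By Lemma 2, the resulting conditions force $E=0$ on those bands. Since the restriction of $\mathcal E$ to them has dimension $M+K'$, the conditions are independent.

The pairs consisting of a position and an error satisfying its conditions therefore form a $C^1$ manifold of dimension

$$(r-M-1+c)+(M+K-\nu)\le K-2.$$

Its image in the $(K-1)$-dimensional space of levels modulo constants is null.

*Part (b).* Normalize the signature as in Lemma 4, and let $\theta_1<\dots<\theta_{M+1}$ be the unknown frequencies. For $\rho_{n-1}<\rho<\rho_n$, the optimal nodes solve the system. At $\rho_{n-1}$, take the nodes of $h_{n-1}$ together with the lower passband edge. At $\rho_n$, take those of $h_n$ together with the upper stopband edge. The interpolants are, respectively, the unique optimal filter, $B_1$ and $B_2$.

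Write (1) in the basis $\cos j\omega$, and continue $wW$ as a constant beyond the outer edges. Each equation is a signed sum of primitives of $wW\cos j\omega$, so it is defined in a full neighborhood of the solution. The Jacobian has entries $\pm2(wW)(\theta_i)\cos(j\theta_i)$, where the sign depends only on $i$. It is Lipschitz, and it is nonsingular because the $\cos\theta_i$ are distinct. This gives second-order convergence. The Jacobian is a scaled Chebyshev–Vandermonde matrix, so each linear system takes $O(M^2)$ operations [16]. ∎
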